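# On Asymptotically Perfect Burst-Covering Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a burst may be if the space is to be covered by burst balls with almost no overlap. Over a fixed field $\mathbb F_q$, and for burst lengths $b\le n/2$, we prove that burst-covering codes (not necessarily linear) of density $1+o(1)$ exist if and only if $b=o(n)$. The codes have polynomial-size descriptions and a polynomial-time covering algorithm. They come from a covering theorem for Cartesian powers that holds uniformly over all sets of error patterns. We also show that the optimal density is bounded for $b\le\beta n$ with $\beta<1/2$ fixed, whereas cyclic codes have density at least $n^{1-o(1)}$ once $b$ grows faster than $n/\log n$.

## I. Introduction

The density of a covering code is the average number of balls containing a word. A family of codes is *asymptotically perfect* if its density tends to $1$. Kabatyanskii and Panchenko [3] found such families, through all lengths, for Hamming radius one. Binary families are now known for every fixed radius; see Liu [4] and the independent preprints [5], [6] cited there.

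Sac Himelfarb and Schwartz [1] introduced *burst-covering codes*, in which every word becomes a codeword after a change confined to $b$ consecutive positions. Their definition allows arbitrary codes, but their results concern linear ones. They prove a sphere-covering bound, sharpen it slightly in the binary case, and estimate the radius of cyclic codes, a study continued in [2]. Here we allow all codes, let $b$ grow with the length $n$, and ask: *how fast may $b$ grow if the covering is to remain asymptotically perfect?*

The efficient burst coverings we know of come from packings. Etzion constructed perfect binary and ternary codes for non-cyclic bursts of length two [7], [8], and for fixed $b$ the optimum burst-correcting codes of [9] cover almost every word. Packings are useless for long bursts. By Reiger's bound [10], disjoint balls require redundancy $2b$, so they fill at most a fraction $nq^{-b}$ of the space. Greedy covering [11] works for every $b$, but guarantees only density $O(b+\log n)$. One might therefore expect a threshold near $\log_q n$.

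We show that the threshold is linear in $n$. For every $\varepsilon>0$, density $1+\varepsilon$ is attainable as soon as $n/b$ exceeds a constant depending only on $q$ and $\varepsilon$ (Theorem 9). Conversely, for $\max\{2,2\log_q(4n)\}\le b\le n/2$, every code has density at least $1+b/(100n)$ (Theorem 10). Together these answer the question for $b\le n/2$. Cyclic codes behave very differently: at $b=\lfloor n/\sqrt{\log n}\rfloor$ their density is at least $n^{1-o(1)}$, while the optimum is $1+o(1)$.

The construction is a race. Several blocks of the word receive random finishing times, and the first to finish is modified. A codeword is kept only if it finishes no later than its competitors. The competitors are selected by an almost perfect Hamming covering, which is where the ideas of [4]–[6] enter.

Section II fixes notation. Section III runs the race with two blocks and obtains bounded density, and Section IV brings the density down to $1+\varepsilon$. Section V contains the lower bounds and Section VI the algorithm. Section VII lists open questions.

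## II. Preliminaries

Write $[k]=\{1,\dots,k\}$. The *measure* of a subset $\mathcal C$ of a finite ambient set $X$ is $\|\mathcal C\|=|\mathcal C|/|X|$. We abbreviate $T\cup\{j\}$ and $S\setminus\{j\}$ to $T+j$ and $S-j$.

### A. Bursts and density

Throughout, $1\le b\le n/2$, and positions are taken modulo $n$. Let $W_i=\{i,\dots,i+b-1\}$. A *burst* is a non-zero vector supported in some $W_i$.

Let $D_i$ be the set of vectors supported in $W_i$ and non-zero at position $i+b-1$. Every burst lies in some $D_i$, and lying in two of them would force $n\le 2b-2$. The ball consisting of a word and its translates by all bursts therefore has size
$$V=1+n(q-1)q^{b-1}.$$

**Definition 1.** A set $\mathcal C\subseteq\mathbb F_q^n$ is a *$b$-burst-covering code* [1] if the balls around its words cover $\mathbb F_q^n$. Its *density* is $\mu(\mathcal C)=V\|\mathcal C\|\ge1$. The least density of such a code is denoted $\mu_q(n,b)$.

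### B. Coverings of Cartesian powers

Let $\Gamma$ be a finite vector space over $\mathbb F_q$, let $B\subseteq\Gamma\setminus\{0\}$ be non-empty, and put $d=|B|$. For $\beta\in\Gamma$, let $\beta^{(j)}\in\Gamma^k$ have $\beta$ in block $j$ and zeros elsewhere. Define
$$B^{[k]}=\{\beta^{(j)}:\beta\in B,\ j\in[k]\}.$$
A set $\mathcal C\subseteq\Gamma^k$ *covers* $x$ if it intersects $x+B^{[k]}$. It is a *$B$-covering* if it covers every word. Note that $(B^{[g]})^{[k]}=B^{[gk]}$.

For the application to bursts, suppose $m=\lfloor n/k\rfloor\ge b$. Take $\Gamma=\mathbb F_q^m$ and $B=D_0\cup\dots\cup D_{m-b}$, restricted to the first $m$ positions, so that $d=(m-b+1)(q-1)q^{b-1}$. If $\mathcal C$ is a $B$-covering of measure at most $\kappa/(kd)$, then $\mathcal C\times\mathbb F_q^{n-km}$ is $b$-burst covering. Since $k(m+1)\ge n+1$, this gives
$$\mu_q(n,b)\le\kappa\,\frac{n+1}{n-kb+1}.\tag{1}$$

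### C. Random clocks

Fix $0<\delta<1$. Let $p=q^{-u}$ be the largest power of $q$ with $pd\le\delta$, and put $\pi=(1-\delta)pd$. A *clock* on a finite $\mathbb F_q$-space $X$ is the almost surely finite random function
$$t(x)=\min\{l\ge0:L_l(x)=0\},$$
where $L_0,L_1,\ldots:X\to\mathbb F_q^u$ are independent, uniformly random affine maps.

**Lemma 2.** For every $x\in X$, every $d$-element set $D\subseteq X$ and every integer $l\ge0$,
$$\Pr[t(x)=l]\le p,\qquad \Pr\Big[\min_{y\in D}t(y)\ge l\Big]\le e^{-\pi l}.$$
Moreover, for every real $a>0$,
$$p\sum_{l\ge0}e^{-a\pi l}\le\frac1d\Big(\delta+\frac1{a(1-\delta)}\Big).\tag{2}$$

*Proof.* The values of $L_l$ are uniform, which gives the first bound. They are also pairwise independent, so $L_l$ has a zero in $D$ with probability at least $dp-\binom d2p^2\ge\pi$. This gives the second. Finally, the sum in (2) is at most $1+1/(a\pi)$. ∎

## III. Burst-Covering Codes of Bounded Density

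Two blocks already remove the logarithmic loss of greedy covering, whatever the set $B$.

**Lemma 3.** There is a $B$-covering of $\Gamma^2$ of measure at most $2/d$.

*Proof.* Take independent clocks $t_1,t_2$ on $\Gamma$, and put $\tau_j(x)=\min_{\beta\in B}t_j(x+\beta)$. Let
$$\mathcal C=\{(x_1,x_2):t_1(x_1)\le\tau_2(x_2)\ \text{ or }\ t_2(x_2)\le\tau_1(x_1)\}.$$
If $\tau_1(x_1)\le\tau_2(x_2)$ and $\beta$ attains $\tau_1(x_1)$, then $(x_1+\beta,x_2)\in\mathcal C$. The other case is symmetric, so $\mathcal C$ is a $B$-covering. By Lemma 2,
$$\mathbb E\|\mathcal C\|\le2p\sum_{l\ge0}e^{-\pi l}\le\frac2d\Big(\delta+\frac1{1-\delta}\Big).$$
The smallest covering obeys this bound for every $\delta$. Let $\delta\to0$. ∎

**Theorem 4.** For $1\le b\le n/2$,
$$\mu_q(n,b)\le\frac{4(n+1)}{n-2b+1}.$$

*Proof.* Apply (1) with $k=2$ and $\kappa=4$. ∎

## IV. Asymptotically Perfect Burst-Covering Codes

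The constant $4$ has two sources. First, a block sees its competitor's finishing time but not its own, so several codewords may be kept where one would do. With $R$ competitors this loss falls to $R/(R-1)$. Second, each codeword serves only one block. To remove that loss, we let the set of competitors depend on the word, in such a way that a codeword records only the $R-1$ losers. It can then serve all the other blocks.

### A. Selecting competitors and sharing codewords

The following fact selects the competitors. We claim no novelty for it, since [6] announces asymptotically optimal coverings over all prime-power alphabets. The Appendix proves it by adapting the binary construction of [4].

**Lemma 5.** For every integer $R\ge2$ there are a finite alphabet $A$, an integer $k\ge R^2$ and a set $Y\subseteq A^k$ such that
$$\|Y\|\binom kR|A|^R\le1+\frac1R,$$
and the words within Hamming distance $R$ of $Y$ have measure at least $1-1/R$.

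Different blocks will ask for different codewords. The next lemma meets all their requests at the cost of the largest one.

Let $k>R$, let $\mathcal S$ be the family of $R$-subsets of $[k]$, and let $G$ be a finite abelian group. Put $\Theta=G^{\mathcal S}$. For $\eta\in\Theta^k$ and $S\in\mathcal S$, define the *label*
$$\lambda_S(\eta)=\sum_{i\notin S}\eta_{i,S}\in G.$$

**Lemma 6.** Let $T\subseteq[k]$ have size $R-1$, and let $F_j\subseteq G$ be given for each $j\notin T$. There is a set $Z\subseteq\Theta^k$ with
$$\|Z\|\le\frac{\max_j\|F_j\|}{|\Theta|}$$
and the following property. Whenever $j\notin T$ and $\lambda_{T+j}(\eta)\in F_j$, one can move $\eta$ into $Z$ by changing only $\eta_j$.

*Proof.* Put $J=[k]\setminus T$. Listing the sets $F_j$ side by side, and padding the shorter lists, gives a set $F\subseteq G^J$ with $|F|\le\max_j|F_j|$ whose $j$-th projection contains $F_j$. Define $Z$ by
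$$(\lambda_{T+j}(\eta))_{j\in J}\in F,\qquad \sum_{j\in J}\eta_{j,T+j}=0,\qquad \sum_{i\in[k]}\eta_{i,S}=0\quad\text{for all }S\not\supseteq T.$$
These conditions involve $|\mathcal S|+1$ sums over disjoint, non-empty sets of variables. Hence $\|Z\|=|F|/(|G||\Theta|)$.

Fix $j\in J$. The sum $\lambda_{T+j}$ contains no entry of $\eta_j$, and each of the other sums contains exactly one. Changing $\eta_j$ can therefore give all the other sums any prescribed values. If $\lambda_{T+j}(\eta)\in F_j$, some choice of these values satisfies all the conditions. ∎

### B. A race among many blocks

We first attach to each block a *tag* from a set $E$, and allow the tag to be rewritten freely when its block is modified. Formally, a *move* on $(x,\omega)\in\Gamma^k\times E^k$ chooses one index $j$, adds an element of $B$ to $x_j$, and replaces $\omega_j$ by any element of $E$.

**Lemma 7.** For every $\varepsilon>0$ there are integers $k\ge1/\varepsilon$ and $E_0$ with the following property. For all $\Gamma$ and $B$, and every finite set $E$ with $|E|\ge E_0$, there is a set $\mathcal C\subseteq\Gamma^k\times E^k$ with
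$$\|\mathcal C\|\le\frac{1+\varepsilon}{kd|E|}$$
that can be reached in one move from every $(x,\omega)$ with $\omega$ outside an exceptional set of measure at most $\varepsilon$.

*Proof.* Let $R$ be large in terms of $\varepsilon$, and take $A,k,Y$ from Lemma 5. All implied constants in this proof are absolute.

*Tags.* Put $G=\mathbb Z_\Lambda^R$, where $\Lambda$ is the largest integer for which $|A||\Theta|\le|E|$. As $|E|\to\infty$, we have $\Lambda\to\infty$ and $|A||\Theta|/|E|\to1$. Choose $E_0$ so large that $|E|\ge E_0$ implies
$$\Lambda\ge k^2R^6,\qquad |A||\Theta|\ge\Big(1-\frac1{kR}\Big)|E|.\tag{3}$$
Regard $A\times\Theta$ as a subset of $E$. Call $\omega$ exceptional unless $\omega=(\xi,\eta)\in A^k\times\Theta^k$ with $\xi$ within distance $R$ of $Y$. The exceptional set has measure at most $2/R$.

For $S\in\mathcal S$, we identify $G$ with $\mathbb Z_\Lambda^S$ using the order of $S$. A label $\lambda$ thus assigns a value $\lambda(i)$ to each $i\in S$.

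*Construction.* For each $(R-1)$-set $T\subseteq[k]$ and each $s\in\mathbb Z_\Lambda$, take an independent clock $t_{T,s}$ on $\Gamma^{[k]\setminus T}$, with $\delta=R^{-2}$. We view it as a function on $\Gamma^k$ that ignores the blocks in $T$. For $i\in S\in\mathcal S$, put
$$\tau_{S,i,s}(x)=\min_{\beta\in B}t_{S-i,s}(x+\beta^{(i)}).$$
This function ignores the blocks in $S-i$. For $j\notin T$, let
$$F_{T,j}(x)=\{\lambda\in\mathbb Z_\Lambda^{T+j}:\ t_{T,\lambda(j)}(x)\le\tau_{T+j,i,\lambda(i)}(x)\text{ for all }i\in T\}.$$
Let $Z_T(x)$ be the set that Lemma 6 gives for the family $(F_{T,j}(x))_{j\notin T}$. Let $Y_T\subseteq A^k$ consist of the words that agree outside $T$ with some word of $Y$. Define
$$\mathcal C=\bigcup_T\{(x,\xi,\eta):\xi\in Y_T,\ \eta\in Z_T(x)\}.$$

*Covering.* Let $(\xi,\eta)$ be non-exceptional. Then $\xi$ agrees with some $v\in Y$ outside some $S\in\mathcal S$. Put $\lambda=\lambda_S(\eta)$. Choose $j\in S$ minimizing $\tau_{S,j,\lambda(j)}(x)$, and let $\beta\in B$ attain that value. Set $T=S-j$ and $x'=x+\beta^{(j)}$. For every $i\in T$,
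$$t_{T,\lambda(j)}(x')=\tau_{S,j,\lambda(j)}(x)\le\tau_{S,i,\lambda(i)}(x)=\tau_{S,i,\lambda(i)}(x'),$$
where the last equality holds because $j\in S-i$. Thus $\lambda\in F_{T,j}(x')$, so a change of $\eta_j$ moves $\eta$ into $Z_T(x')$. Replacing $\xi_j$ by $v_j$ moves $\xi$ into $Y_T$. These changes together form a single move into $\mathcal C$.

*Size.* Fix $T$ and $x$. For $j\notin T$ and $i\in T$, put
$$\phi_{j,i}(l)=\frac1\Lambda\,\big|\{s:\tau_{T+j,i,s}(x)\ge l\}\big|,\qquad \phi(l)=\max_{j\notin T}\prod_{i\in T}\phi_{j,i}(l).$$
Counting labels according to the value $s=\lambda(j)$ gives
$$\max_{j\notin T}\|F_{T,j}(x)\|\le\frac1\Lambda\sum_s\phi(t_{T,s}(x)).\tag{4}$$

Each $\phi_{j,i}(l)$ is an average of $\Lambda$ independent indicators of mean at most $e^{-\pi l}$. Its standard deviation is therefore at most $\Lambda^{-1/2}e^{-\pi l/2}$. Since all factors lie in $[0,1]$,
$$\phi(l)\le e^{-(R-1)\pi l}+\sum_{j,i}\big|\phi_{j,i}(l)-\mathbb E\phi_{j,i}(l)\big|.$$
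The sum has at most $kR$ terms, so (3) yields
$$\mathbb E\phi(l)\le e^{-(R-1)\pi l}+R^{-2}e^{-\pi l/2}.$$

The function $\phi$ uses only clocks indexed by sets $T+j-i\ne T$. It is therefore independent of $t_{T,s}$, and (4) and Lemma 2 give
$$\mathbb E\max_{j\notin T}\|F_{T,j}(x)\|\le p\sum_{l\ge0}\mathbb E\phi(l)\le\frac{1+O(1/R)}{Rd}.\tag{5}$$
By Lemma 5 and $k\ge R^2$,
$$\sum_T\|Y_T\|\le\binom k{R-1}|A|^{R-1}\|Y\|\le\frac{R+1}{(k-R+1)|A|}=\frac{(1+O(1/R))R}{k|A|}.\tag{6}$$
Lemma 6, (5) and (6) bound the expected measure of $\mathcal C$ in $\Gamma^k\times A^k\times\Theta^k$ by
$$\frac{1+O(1/R)}{kd|A||\Theta|}=\frac{1+O(1/R)}{kd|E|}.$$
Its measure in $\Gamma^k\times E^k$ is no larger. Fix clocks for which the measure is at most its expectation. ∎

### C. Removing the tags

We now simulate the tags by a Hamming-type parity check, in the spirit of [14]. We then cover the exceptional words by the semi-direct sum of [12], [13].

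**Theorem 8.** For every $q$ and $\varepsilon>0$ there is $k_0$ with the following property. For every $k\ge k_0$, every finite $\mathbb F_q$-space $\Gamma$ and every non-empty $B\subseteq\Gamma\setminus\{0\}$, the space $\Gamma^k$ has a $B$-covering of size at most
$$(1+\varepsilon)\frac{|\Gamma|^k}{k|B|}.$$

*Proof.* Let $\gamma>0$ be small. Apply Lemma 7 with error $\gamma^2$, and call its number of blocks $k_1$. Let $E$ be the smallest extension field of $\mathbb F_q$ with $|E|\ge\max\{E_0,1/\gamma\}$.

A random linear map $\Gamma\to E$ vanishes at a given non-zero vector with probability $1/|E|$. So there is a linear map $\ell$ for which $B'=\{\beta\in B:\ell(\beta)\ne0\}$ has at least $(1-\gamma)d$ elements. Define
$$\psi:\Gamma^E\to\Gamma\times E,\qquad \psi\big((x_z)_{z\in E}\big)=\Big(\sum_zx_z,\ \sum_zz\,\ell(x_z)\Big).$$
This map is linear and onto. Adding $\beta\in B'$ in block $z$ adds $(\beta,z\ell(\beta))$ to its value, and $z\ell(\beta)$ runs over $E$ as $z$ does. Hence every move of Lemma 7 for $B'$ is realized by adding an element of $B$ to a single block.

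Put $k_2=k_1|E|$, and apply $\psi$ to each of the $k_1$ groups of blocks of $\Gamma^{k_2}$. Let $\mathcal C_1$ and $U$ be the preimages of the code and of the exceptional set that Lemma 7 gives for $B'$. Then $\mathcal C_1$ covers every word outside $U$, and
$$\|\mathcal C_1\|\le\frac{1+O(\gamma)}{k_2d},\qquad\|U\|\le\gamma^2.$$

Let $g=\lceil\gamma k_2\rceil$. Lemma 3, applied to $(\Gamma^g,B^{[g]})$, gives a $B$-covering $\mathcal C_2$ of $\Gamma^{2g}$ of measure at most $2/(gd)$. The set
$$(\mathcal C_1\times\Gamma^{2g})\cup(U\times\mathcal C_2)\tag{7}$$
is a $B$-covering of $\Gamma^{k_3}$, where $k_3=k_2+2g=(1+O(\gamma))k_2$. Its measure is at most
$$\frac{1+O(\gamma)}{k_2d}+\frac{2\gamma^2}{\gamma k_2d}=\frac{1+O(\gamma)}{k_3d}.$$

The number $k_3$ depends only on $q$ and $\gamma$. For any $k\ge k_3/\gamma$, apply the result to $(\Gamma^f,B^{[f]})$ with $f=\lfloor k/k_3\rfloor$, and leave the remaining blocks unrestricted. This costs another factor $1+O(\gamma)$. ∎

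Since $k_0$ depends on neither $\Gamma$ nor $B$, the burst length may grow freely with the block length.

**Theorem 9.** For every $q$ and $\varepsilon>0$ there is $K$ such that $\mu_q(n,b)\le1+\varepsilon$ whenever $b\ge1$ and $n\ge Kb$.

*Proof.* Apply Theorem 8 with error $\varepsilon/2$, and use (1) with $k=k_0$. The fraction in (1) tends to $1$ uniformly as $n/b\to\infty$. ∎

## V. Lower Bounds on the Density

### A. Arbitrary codes

Convexity forces the balls of different codewords to intersect. That alone proves nothing, because the intersections could be concentrated on a few words that are covered very often. For overlapping windows we exclude such concentration by a renewal argument, of the kind used in Khas'minskii's lemma [15].

**Theorem 10.** If $\max\{2,2\log_q(4n)\}\le b\le n/2$, then
$$\mu_q(n,b)\ge1+\frac b{100n}.$$

*Proof.* Let $\mathcal C$ be a covering of density $\mu$, and let $N(y)\ge1$ be the number of its balls containing $y$. For $c\in\mathcal C$ and $i\in\mathbb Z_n$, let $\rho(c,i)$ be the fraction of words $y\in c+D_i$ with $N(y)\ge2$. Let $\bar\rho$ be the average of these fractions. Since the $D_i$ partition the bursts into equal parts,
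$$\bar\rho\,|\mathcal C|(V-1)\le\sum_{y:\,N(y)\ge2}N(y)\le2\sum_y(N(y)-1)=2(\mu-1)q^n.$$
Our assumptions give $V\ge25$, and $|\mathcal C|V\ge q^n$. Hence $\mu-1\ge\frac{12}{25}\bar\rho$, and it suffices to prove
$$\bar\rho\ge\frac b{48n}.\tag{8}$$
We may assume $\bar\rho\le1/16$.

Say that $y$ *meets* the pair $(c,i)$ if it agrees with $c$ outside $W_i$. Call the pair *good* if $\rho(c,i)\le1/2$. At least $7/8$ of all pairs are good. If a word meets both $(c,i)$ and $(c',i)$ with $c\ne c'$, then $\rho(c,i)=1$. Thus a word meets at most one good pair with a given index.

*The renewal bound.* Let $(c,i)$ be good, let $0\le u\le b-1$, and let $y$ be uniform among the words meeting $(c,i)$. Denote by $g(c,i,u)$ the expected number of good pairs $(c',i')$ with $i<i'\le i+u$ that $y$ meets. Let $g'(c,i,u)$ be the same expectation restricted to $c'\ne c$. Let $g^*$ be the largest value of $g$. We claim that
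$$g'(c,i,u)\le\rho(c,i)(1+g^*).\tag{9}$$

Reveal the independent uniform symbols $y_i,y_{i+1},\dots,y_{i+u-1}$ in order. Once $y_{i'-1}$ is revealed, we know which pairs with index $i'$ are met. Let $\mathcal E$ be the event that some pair counted by $g'$ is met. It implies $N(y)\ge2$, and it does not depend on $y_{i+b-1}$. Therefore
$$\Pr[\mathcal E]=\Pr[\mathcal E\mid y\in c+D_i]\le\rho(c,i).$$

Now condition on the symbols revealed up to the first such pair $(c',i')$. The word $y$ agrees with $c'$ outside $W_{i'}$, and $y_{i'},\dots,y_{i+u-1}$ are still independent and uniform. These data determine all pairs met with index in $(i',i+u]$. The expected number of good ones is thus $g(c',i',i+u-i')\le g^*$. This proves (9).

The word $y$ meets $(c,i+\Delta)$ with probability $q^{-\Delta}$, so $g\le1+g'$. By (9), $g^*\le1+(1+g^*)/2$. Hence $g^*\le3$, and
$$g'(c,i,b-1)\le4\rho(c,i).$$

Put $\theta=|\mathcal C|q^{b-n}$. Every word meets some pair, so $\theta\ge1/n$. For $1\le\Delta<b$, let $P_{i,\Delta}$ be the probability that a uniform word of $\mathbb F_q^n$ meets good pairs $(c,i)$ and $(c',i+\Delta)$ with $c\ne c'$. Then
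$$\sum_{i,\Delta}P_{i,\Delta}=q^{b-n}\sum_{(c,i)\text{ good}}g'(c,i,b-1)\le4n\theta\bar\rho.\tag{10}$$

*The forced intersections.* Let $\mathcal C_{i,\Delta}$ consist of the codewords $c$ for which both $(c,i)$ and $(c,i+\Delta)$ are good. Put $\theta_{i,\Delta}=|\mathcal C_{i,\Delta}|q^{b-n}$. There are $n-b-\Delta$ positions outside $W_i\cup W_{i+\Delta}$. By Cauchy–Schwarz, at least
$$|\mathcal C_{i,\Delta}|^2q^{b+\Delta-n}-|\mathcal C_{i,\Delta}|$$
ordered pairs of distinct words $c,c'\in\mathcal C_{i,\Delta}$ agree on these positions. For each of them, exactly $q^{b-\Delta}$ words meet both $(c,i)$ and $(c',i+\Delta)$. No word is counted twice, since it meets at most one good pair per index. Thus
$$P_{i,\Delta}\ge\theta_{i,\Delta}^2-q^{-\Delta}\theta_{i,\Delta}.$$

For fixed $\Delta$, the average of $\theta_{i,\Delta}$ over $i$ lies between $3\theta/4$ and $\theta$. If $\Delta\ge b/2$, then $q^{-\Delta}\le1/(4n)\le\theta/4$, and convexity gives
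$$\sum_iP_{i,\Delta}\ge\Big(\frac9{16}-\frac14\Big)n\theta^2\ge\frac{n\theta^2}4.$$
There are $\lfloor b/2\rfloor\ge b/3$ such values of $\Delta$. Comparing with (10), we obtain $\bar\rho\ge b\theta/48$, which implies (8). ∎

**Corollary 11.** Fix $q$, and let $1\le b(n)\le n/2$. Then $\mu_q(n,b(n))\to1$ if and only if $b(n)=o(n)$.

*Proof.* Theorem 9 gives sufficiency. If $b(n)/n$ stays above a positive constant along a subsequence, Theorem 10 applies to all its large terms. ∎

### B. Cyclic codes

For cyclic codes we use the connection, found in [1, Sec. IV], between bursts and runs of zeros in shift-register sequences. We also need Rado's theorem [16]: finitely many sets of vectors have linearly independent representatives if, for every $j$, the union of any $j$ of them has rank at least $j$.

**Theorem 12.** A cyclic $[n,n-r]_q$ code that is $b$-burst covering, with $b\le n/2$, satisfies $r<b+3n/b$. Its density is therefore at least $\frac n2q^{-3n/b}$.

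*Proof.* Assume $r>b$, and let $g$ be the generator polynomial. For a syndrome $f\in\mathbb F_q[X]/(g)$ and $i\in\mathbb Z_n$, let $a_i(f)$ be the coefficient of $X^{r-1}$ in $X^if\bmod g$.

If $f\ne0$ and $X^if\bmod g$ has degree $j$, then $a_{i+r-1-j}(f)\ne0$. Hence any $r$ cyclically consecutive functionals $a_i$ are linearly independent. Averaging over these windows shows that the functionals indexed by any $I\subseteq\mathbb Z_n$ have rank at least $|I|r/n$.

Put $s=\lceil n/r\rceil$. Partition $\mathbb Z_n$ into arcs of length $s$, except for one of length between $s$ and $2s-1$. By Rado's theorem we can choose independent functionals, one from each arc. Some $f$ makes all of them non-zero, and then $(a_i(f))_i$ has no run of more than $3s-3$ zeros.

Since $f$ is the syndrome of a burst, some $X^if\bmod g$ has degree less than $b$. This produces $r-b$ consecutive zeros. Therefore $r-b\le3s-3<3n/b$. The bound on the density $Vq^{-r}$ follows from $V\ge nq^b/2$. ∎

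## VI. Burst-Covering Algorithm

Although the codes of Section IV are chosen at random, they need not be stored as lists.

**Theorem 13.** Fix $q$ and $\varepsilon$. The codes of Theorem 9 can be chosen to have descriptions of $O(n^3)$ field symbols. Given the description and a word, a codeword whose ball contains that word can be found in $O(n^5)$ field operations.

*Proof.* Use the code (7), with $k=k_3$ in (1). Build $\mathcal C_2$ from clocks with $\delta=1/2$. Its expected measure is then at most $5/(gd)$, which affects only the $O(\gamma)$ term. The number of clocks and the sets $E$, $Y$ and $\Theta$ do not depend on $n$ or $b$. Every clock has $\pi\ge\delta(1-\delta)/q$, a positive constant.

By Markov's inequality, the measure of (7) is at most $1+\gamma$ times its expectation with probability at least $\gamma/(1+\gamma)$. The construction involves $O(q^n)$ minima $\tau(x)$. By Lemma 2 and a union bound, there is $l_0=O(n)$ such that one of them exceeds $l_0$ with probability less than $\gamma/(1+\gamma)$. So we can fix clocks for which the measure bound holds and no minimum exceeds $l_0$.

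Clock values are only ever compared with these minima. It therefore suffices to store $\ell$ and the maps $L_0,\dots,L_{l_0}$ of each clock, which takes $O(n^3)$ symbols. The algorithm is as follows.

1. Apply $\psi$ to the first $k_2$ blocks, obtaining $(x,\omega)$.
2. If $\omega$ is exceptional, run the race of Lemma 3 on the next $2g$ blocks.
3. Otherwise, find the move described in the proof of Lemma 7, and realize it as in Theorem 8.

Apart from linear maps and tables of constant size, this requires a constant number of minima $\tau(x)$, their minimizers, and comparisons with clock values. Each of $B'$ and $B^{[g]}$ is a union of $O(n)$ affine subspaces, obtained by fixing the window, its last symbol and, for $B'$, the value of $\ell$. So a minimum is found by solving $O(n)$ linear systems for each $l\le l_0$, at a cost of $O(n^3)$ each. ∎

**Corollary 14.** For fixed $q$ and $b=o(n)$, there are codes of redundancy at most $b+\log_qn$ with the following property. If a uniformly random element of the ball around zero is added to a uniformly random codeword, the algorithm above recovers the codeword with probability $1-o(1)$.

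*Proof.* A covering has redundancy at most $\log_qV\le b+\log_qn$. Each of the $q^n$ received words accounts for exactly one correctly decoded pair of a codeword and an error. The success probability is thus $q^n/(|\mathcal C|V)=1/\mu(\mathcal C)$. ∎

For $\log n\ll b\ll n$, this is asymptotically half the redundancy that Reiger's bound requires for correcting every burst.

## VII. Conclusion

For $b\le n/2$, asymptotically perfect burst coverings exist exactly when $b=o(n)$. This range extends far beyond the point at which dense packings cease to exist.

Three questions are left open. The first is the rate of convergence: is $\mu_q(n,b)-1$ of order $b/n$ in the range of Theorem 10, when $b/n$ is small? Our construction needs a very large $K$ and does not decide this. The second is the limiting behavior of $\mu_q(n,\lfloor\beta n\rfloor)$ for $0<\beta<1/2$, which we have placed between $1+\beta/100$ and $4/(1-2\beta)$. The third is the threshold for linear codes, since Theorem 12 treats only cyclic ones.

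## References

[1] G. Sac Himelfarb and M. Schwartz, "On the burst-covering radius of binary cyclic codes," arXiv:2601.00435.

[2] G. Sac Himelfarb and M. Schwartz, "On the $b$-symbol weight distribution of dual Melas codes and a Poisson randomness postulate," arXiv:2610.38017.

[3] G. A. Kabatyanskii and V. I. Panchenko, "Unit sphere packings and coverings of the Hamming space," *Probl. Peredachi Inf.*, vol. 24, no. 4, 1988.

[4] M. Liu, "The minimum density of binary covering codes," arXiv:2612.45940.

[5] W. Nilsson, "Asymptotically optimal binary Hamming coverings at every length," certXiv:2612.00134, 2026 (as cited in [4]).

[6] "Asymptotically optimal covering codes and exact-distance partitions for every prime-power alphabet at all lengths," Hexagon preprint 2612.04931, 2026 (as cited in [4]).

[7] T. Etzion, "Constructions for perfect 2-burst-correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

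[8] T. Etzion, "Ternary perfect 2-burst-correcting codes," arXiv:2611.31328.

[9] K. A. S. Abdel-Ghaffar, R. J. McEliece, A. M. Odlyzko, and H. C. A. van Tilborg, "On the existence of optimum cyclic burst-correcting codes," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[10] S. H. Reiger, "Codes for the correction of 'clustered' errors," *IRE Trans. Inf. Theory*, vol. 6, 1960.

[11] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

[12] J. N. Cooper, R. B. Ellis, and A. B. Kahng, "Asymmetric binary covering codes," *J. Combin. Theory Ser. A*, vol. 100, 2002.

[13] M. Krivelevich, B. Sudakov, and V. H. Vu, "Covering codes with improved density," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[14] A. Blokhuis and C. W. H. Lam, "More coverings by rook domains," *J. Combin. Theory Ser. A*, vol. 36, 1984.

[15] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, 1959.

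[16] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

## Appendix

*Proof of Lemma 5.* We follow the three steps of [4, Sec. 4], where the method is credited to [5], [6]. To handle non-binary coefficients we use two subfields that intersect in $\mathbb F_2$.

Let $0<\gamma<1/10$. Choose a prime $a>R$ such that $Q=2^a$ satisfies $(Q/(Q-1))^R\le1+\gamma$. Choose a prime $c>a$ such that $h=2^c\ge2\gamma^{-3}$. The field $\mathbb K=\mathbb F_{2^{ac}}$ has degree $a$ over $\mathbb F_h$, and $\mathbb F_Q\cap\mathbb F_h=\mathbb F_2$.

*Step 1: disjoint representations.* For large $r$, let $M$ be the least integer with
$$\nu:=\binom MR(Q-1)^RQ^{-r}\ge(1+\gamma)h.$$
As $r\to\infty$ we have $M\to\infty$ and $\nu\to(1+\gamma)h$. Take $r$ large enough that $\nu\le(1+2\gamma)h$ and the estimates below hold.

Choose $H_0\in\mathbb F_Q^{r\times M}$ uniformly at random, and fix $\sigma\ne0$. For two distinct vectors $e$ of weight $R$, the events $H_0e=\sigma$ are either independent or disjoint. The number of weight-$R$ solutions thus has mean $\nu$ and variance at most $\nu$. It is below $h$ with probability at most $\nu/(\gamma h)^2\le\gamma$. The probability that two solutions have intersecting supports is at most $\nu^2R^2/M\le\gamma$.

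We can therefore fix $H_0$ so that a fraction at least $1-3\gamma$ of all $\sigma\in\mathbb F_Q^r$ are non-zero and have $h$ weight-$R$ solutions with disjoint supports. These vectors $\sigma$ form a union of $\mathbb F_Q^*$-orbits. Let $\Sigma$ contain one from each orbit, and name its $h$ solutions $e^{\sigma,\alpha}$, for $\alpha\in\mathbb F_h$.

*Step 2: selecting a representation.* Define the $\mathbb F_h$-hyperplanes
$$\Pi_\alpha=\{(u,v)\in\mathbb K^2:\operatorname{Tr}_{\mathbb K/\mathbb F_h}(u+\alpha v)=0\},\qquad\alpha\in\mathbb F_h.$$
They cover all points with $\operatorname{Tr}(v)\ne0$, a fraction at least $1-\gamma$ of $\mathbb K^2$.

The hyperplanes $\zeta\Pi_\alpha$, for $\zeta\in\mathbb F_Q^*$ and $\alpha\in\mathbb F_h$, are all distinct. Indeed, the trace form is non-degenerate, so $\zeta\Pi_\alpha=\zeta'\Pi_{\alpha'}$ forces $\alpha=\alpha'$ and $\zeta/\zeta'\in\mathbb F_h^*\cap\mathbb F_Q^*=\{1\}$.

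Let $X=(\mathbb K^2)^\Sigma$. For $i\in[M]$, put $X_i=\prod_\sigma X_{i,\sigma}$, where
$$X_{i,\sigma}=\begin{cases}(e_i^{\sigma,\alpha})^{-1}\Pi_\alpha&\text{if }e_i^{\sigma,\alpha}\ne0\text{ for some (necessarily unique) }\alpha,\\ \mathbb K^2&\text{otherwise.}\end{cases}$$
We claim that for $e=e^{\sigma,\alpha}$,
$$\sum_{i\in\operatorname{supp}e}e_iX_i=\{x\in X:x_\sigma\in\Pi_\alpha\}.\tag{11}$$
In component $\sigma$, every summand is $\Pi_\alpha$. If the sum were proper in a component $\sigma'\ne\sigma$, its $R$ summands there would be the same hyperplane. By distinctness, $e$ would then be a scalar multiple of some $e^{\sigma',\alpha'}$. This would put $\sigma$ and $\sigma'$ in the same orbit, so (11) holds.

*Step 3: the parity-check matrix.* Dimensions in this step are over $\mathbb F_h$. Choose $N\ge\dim X$ with $a\mid RN+1$. Since $a\mid\dim X$, there is a $\mathbb K$-space $X'$ with $\dim X'=RN+1-\dim X$.

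For each $i\in[M]$, take a surjective $\mathbb F_h$-linear map $P_i:\mathbb F_h^N\to X_i$ and an independent, uniformly random $\mathbb F_h$-linear map $P_i':\mathbb F_h^N\to X'$. Let $H$ be the matrix over $\mathbb F_Q$ with the $k=Mh^N$ columns
$$(H_{0,i},\,P_iw,\,P_i'w)\in\mathbb F_Q^r\oplus X\oplus X',\qquad i\in[M],\ w\in\mathbb F_h^N,$$
where $H_{0,i}$ is the $i$-th column of $H_0$.

Fix $e=e^{\sigma,\alpha}$. By (11), the kernel of $(w_i)_{i\in\operatorname{supp}e}\mapsto\sum e_iP_iw_i$ has dimension $\dim X'$. On this kernel, $(w_i)\mapsto\sum e_iP_i'w_i$ is a uniformly random linear map to $X'$. It is bijective with probability at least $1-1/(h-1)\ge1-\gamma$. When it is, every $(\sigma,x,x')$ with $x_\sigma\in\Pi_\alpha$ is a combination of $R$ columns of $H$, and so are its $\mathbb F_Q$-multiples.

For some choice of the maps $P_i'$, combinations of $R$ columns therefore form a fraction at least $(1-3\gamma)(1-\gamma)^2\ge1-5\gamma$ of all syndromes. This exceeds $1/2$, so $H$ has full rank. Take $A=\mathbb F_Q$ and $Y=\ker H$. The words within distance $R$ of $Y$ have measure at least $1-5\gamma$.

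Finally, $\|Y\|=Q^{-r}h^{-RN-1}$. For large $r$ we have $k\ge R^2$ and $\binom kR\le(1+\gamma)\binom MRh^{RN}$, so
$$\|Y\|\binom kRQ^R\le(1+\gamma)^2\,\frac\nu h\le(1+\gamma)^2(1+2\gamma).$$
Taking $\gamma$ small in terms of $R$ completes the proof. ∎
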